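# Multiclass Prototype Classification: An Exact Criterion for Universality

Claude

*Autonomous unpublished manuscript*

Graf, Bousquet, Rätsch, and Schölkopf (2009) proved that every invariant linear classifier for two classes is a prototype classifier, up to a shift, with prototypes that average disjoint sets of examples. We determine exactly when this holds for $k$ classes. On data of affine dimension $r\ge2$, every invariant linear classifier has disjointly supported prototypes if and only if the examples contain $k-1$ disjoint affine bases. No genericity is assumed, and for $k=2$ the condition is automatic. When it fails, we find the least number of prototypes that must be allowed to share an example. For $n$ examples in general position, this number is $\lceil (k-1)(r+1)/n\rceil$, whereas earlier representer theorems give $k-1$. The Fisher discriminant attains it on almost every data set when $r\ge2k-2$ and $n\ge r+k$. We then remove the shifts under a condition on the depth of the decision boundary, which is sharp for two classes and within a constant factor of sharp for more. Finally, we extend the representation to piecewise linear classifiers.

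## 1 Introduction

Assigning a pattern to the category whose prototype it most resembles is a standard model of human categorization (Reed, 1972) and a common design in few-shot learning (Snell, Swersky, & Zemel, 2017). Much of its appeal lies in the prototypes themselves. When each is an average of its own group of examples, a decision can be traced back to that group. It is therefore natural to ask which learning algorithms can be rewritten in this form without changing any decision.

Graf et al. (2009, propositions 1 and 3) answered this question for two classes. They considered linear classifiers invariant to unitary transformations, translations, scaling, reordering of the examples, and label inversion. Each of these is a shifted nearest-prototype rule whose prototypes lie in the convex hulls of disjoint subsets of the data. The proof expands the normal vector in the examples and separates positive from negative coefficients, a step that can produce only two groups. For more classes, they suggest a one-versus-the-rest construction, which defines a new classifier and need not reproduce a given one.

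The expansion step is now well understood. It goes back to Kivinen, Warmuth, and Auer (1997), and it has been developed into characterizations of kernelizable algorithms (Warmuth, Kotłowski, & Zhou, 2012) and of equivariant functions (Villar, Hogg, Storey-Fisher, Yao, & Blum-Smith, 2021). These results do not control which examples enter which prototype. It is also known that multiclass linear rules are power diagrams (Aurenhammer, 1987) and, under further conditions, nearest-centroid rules (Hess, Duivesteijn, & Mocanu, 2020), but the centers are then not required to be averages of examples.

Disjoint averages have been studied in convex geometry. Tverberg (1966) showed that $(k-1)(r+1)+1$ points in $\mathbb R^r$ have $k$ disjoint subsets whose convex hulls meet (see Roudneff, 2001, and Kolpakov, 2026, for conic variants). Leiner and Simon (2019) and Simon and Timofeyev (2021) place the vertices of symmetric polytopes in the hulls of disjoint subsets of a generic point set, leaving the orientation free. A classifier prescribes both the shape and the orientation of its prototypes, and these depend on the data. Genericity cannot be assumed, nor can it be removed by taking limits, since the prototypes may then collapse to one point.

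We first reduce an invariant classifier to the affine hull of its data. We then give a criterion, valid for arbitrary data sets, for the existence of prototypes with a prescribed amount of sharing. Next we show when the shifts can be dropped. We finish with the Fisher discriminant, which is a worst case, and with piecewise linear classifiers. The results on shifts and on piecewise linear classifiers strengthen the original theorem even for two classes.

## 2 Invariant Multiclass Classifiers

A data set $\mathcal D=(\mathbf X,y)$ consists of patterns $x_1,\dots,x_n$ in a real inner product space $\mathcal X$ and labels $y_i\in\{1,\dots,k\}$, where $k\ge2$ and every label occurs. Patterns may repeat, so sets of examples are always sets of indices.

Let $E$ be the affine hull of the patterns, $r\ge1$ its dimension, $V$ the linear subspace parallel to it, and $P$ the orthogonal projection onto $E$. An *affine basis* is a set of $r+1$ examples with affinely independent patterns. The data are in *general position* if every $r+1$ examples form an affine basis.

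A *linear classifier* is an algorithm $A$ that returns a decision function
$$g(x)=\operatorname*{argmax}_{1\le j\le k}f_j(x),\qquad f_j(x)=w_j^\top x+b_j. \tag{2.1}$$
We call the $f_j$ *scores* and the $w_j$ *normal vectors*. The value $g(x)$ is the set of all maximizers, so ties are recorded. For $k=2$, it carries the same information as $\operatorname{sign}(f_1-f_2)$.

**Definition 1** (invariant classifier). *An algorithm $A$ is invariant if $A(\tau\mathbf X,y)(\tau x)=A(\mathbf X,y)(x)$ whenever $\tau$ is a unitary transformation or a translation. It is fully invariant if this also holds for scalings, if reordering the examples has no effect, and if permuting the class names permutes the output accordingly.*

Full invariance is the hypothesis of Graf et al. (2009). Our positive results need only the weaker notion. The first step adapts the familiar reflection argument (e.g., Villar et al., 2021, lemma 3) to decision functions.

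**Proposition 1.** *The decision function of an invariant linear classifier satisfies $g=g\circ P$.*

**Proof.** The isometry $R=2P-\mathrm{id}$ fixes the data, so $g(Rx)=g(x)$. Take $l\in g(x)$. For each $j$, the function $f_l-f_j$ is non-negative at $x$ and at $Rx$, and hence at their midpoint $Px$. It vanishes at $Px$ exactly when it vanishes at both ends, that is, when $j\in g(x)$. ∎

We therefore replace $f_j$ by $f_j\circ P$ and assume that $w_j\in V$ for all $j$.

## 3 On the Universality of Multiclass Prototypes

We measure the overlap between prototypes by giving each example a budget.

**Definition 2** (prototype representation). *A prototype representation of $g$ consists of coefficients $\alpha_{ij}\ge0$ with $\sum_i\alpha_{ij}=1$ and shifts $S_j\in\mathbb R$ such that, for all $x\in\mathcal X$,*
$$g(x)=\operatorname*{argmin}_{1\le j\le k}\big(\|x-p_j\|^2-S_j\big),\qquad p_j=\sum_i\alpha_{ij}x_i. \tag{3.1}$$
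*A budget is a vector $q$ of integers $1\le q_i\le k-1$. The representation is within $q$ if, for each $i$, at most $q_i$ of the $\alpha_{ij}$ are nonzero.*

The unit budget $q_i=1$ asks for disjoint supports. With $k=2$, this is the generalized prototype classifier of Graf et al. (2009). Our main result is the following (see appendix A for the proof).

**Proposition 2.** *For a data set $\mathcal D$ and a budget $q$, consider these statements:*

*(a) There are $k-1$ affine bases, repetitions allowed, such that example $i$ belongs to at most $q_i$ of them.*

*(b) Every affine subspace $F\subseteq E$, including $F=\emptyset$ with dimension $-1$, satisfies*
$$\sum_{i:\,x_i\notin F}q_i\ \ge\ (k-1)(r-\dim F). \tag{3.2}$$

*(c) Every nonconstant decision function that an invariant linear classifier returns on $\mathcal D$ has a prototype representation within $q$.*

*Statements (a) and (b) are equivalent and imply (c). The representation can then be chosen with at most $(k-1)(r+1)$ nonzero coefficients. For a given classifier and budget, these can be taken to depend on only the labels and the pairwise distances, or the ratios of the distances if the classifier is also invariant to scaling.*

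*If $r\ge2$, all three statements are equivalent. If, in addition, the pairwise distances are distinct, they remain equivalent when (c) is restricted to fully invariant classifiers.*

For $k=2$, statement (a) asks for a single affine basis, which always exists. We thus recover proposition 3 of Graf et al. (2009). For three classes and distinct patterns spanning a plane, disjoint prototypes always exist if and only if $n\ge6$ and every line misses at least two patterns.

The criterion also determines the optimal overlap.

**Proposition 3.** *For $r\ge2$, the least common value of the $q_i$ for which statement (c) holds is*
$$q^*=\max_{F\subsetneq E}\left\lceil\frac{(k-1)(r-\dim F)}{|\{i:x_i\notin F\}|}\right\rceil. \tag{3.3}$$
*For data in general position, statement (b) reduces to $\sum_iq_i\ge(k-1)(r+1)$, so that $q^*=\lceil(k-1)(r+1)/n\rceil$.*

**Proof.** Equation 3.3 restates equation 3.2. In general position, a proper subspace $F$ contains at most $\dim F+1$ examples, whose total budget is at most $(k-1)(\dim F+1)$. The inequality for $F=\emptyset$ then implies all the others. ∎

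For comparison, the known representer theorems give $w_j=\sum_i\gamma_{ij}x_i$ with $\sum_i\gamma_{ij}=0$. Taking $\alpha_{ij}$ proportional to $\gamma_{ij}-\min_l\gamma_{il}$ gives an overlap of $k-1$, whatever the sample size. Proposition 3 shows that this is optimal for affinely independent patterns, and that in general position the overlap falls to one at exactly $n=(k-1)(r+1)$.

## 4 Classifiers Without Shift

Because of the shifts, equation 3.1 is not literally a nearest-prototype rule. We now show that they are unnecessary when the place where the classes meet is well surrounded by data.

In this section, $g$ is returned by an invariant linear classifier and has affinely independent normal vectors in $V$, so $k\le r+1$. Its *tie set*
$$\mathcal T=\{x\in E: f_1(x)=\dots=f_k(x)\}$$
is an affine subspace of dimension $r-k+1$. The *depth* of $g$ is the least total budget of the examples in an open half-space of $E$ whose boundary contains $\mathcal T$. For two classes, it is the number of examples on the less populated side of the separating hyperplane. The next two propositions are proved in appendix B.

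**Proposition 4.** *If statement (b) holds and the depth of $g$ is at least $(k-1)(r+2)$, then $g$ has a prototype representation within $q$ with $S_1=\dots=S_k=0$. For $k=2$, it suffices that each open side of the separating hyperplane contain an affine basis.*

To assess this bound, consider unit budgets and data in general position with $n\ge(k-1)(r+1)$. Let $h(k,r)$ be the least integer such that a depth of at least $h(k,r)$ always guarantees a representation with disjoint supports and no shifts.

**Proposition 5.** *For $2\le k\le r+1$,*
$$\max\Big\{(k-1)(r-k+2),\ \Big\lfloor\tfrac12(k-1)(r+1)\Big\rfloor\Big\}<h(k,r)\le(k-1)(r+2). \tag{4.1}$$
*Moreover, $h(2,r)=r+1$.*

Hence $h(k,r)$ is always of order $kr$, and it is asymptotic to $(k-1)r$ when $k/r\to0$.

## 5 Two Families of Classifiers

**5.1 Fisher Linear Discriminant.** The converse in proposition 2 uses a classifier built for the purpose, but a textbook algorithm can be just as demanding. Let $\mu_j$ be the class means in $\mathbb R^d$, and let $\Sigma=\sum_i(x_i-\mu_{y_i})(x_i-\mu_{y_i})^\top$. When $\Sigma$ is invertible, the Fisher discriminant has the scores
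$$f_j(x)=\mu_j^\top\Sigma^{-1}x-\tfrac12\mu_j^\top\Sigma^{-1}\mu_j. \tag{5.1}$$
We prove the following in appendix C.

**Proposition 6.** *Let $d\ge2k-2$ and $n\ge d+k$, and fix the labels. For Lebesgue almost every $\mathbf X\in\mathbb R^{d\times n}$, each prototype representation of the Fisher discriminant has at least $(k-1)(d+1)$ nonzero coefficients, and one within $q$ exists if and only if $\sum_iq_i\ge(k-1)(d+1)$.*

**5.2 Piecewise Linear Classifiers.** Allowing several prototypes per class lets us relax linearity. We say that $g$ has *$K$ pieces* if there are affine scores $f_1,\dots,f_K$, each carrying a class label, such that $g(x)$ is the set of labels of the largest scores. This covers every rule that compares maxima of finitely many affine functions.

**Proposition 7.** *Suppose an invariant classifier returns a decision function $g$ with $K$ pieces, under which at least two classes each win alone somewhere. Assume that the examples contain $K-1$ disjoint affine bases and that $E$ does not have codimension one in $\mathcal X$. Then there are $K$ labeled prototypes with disjoint supports, and shifts, whose nearest-prototype rule agrees with $g$ wherever $g$ returns a single class.*

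**Proof.** If $E=\mathcal X$, apply lemma 2 of appendix A to the $K$ scores. Otherwise choose a two-dimensional subspace $\Pi\perp V$ and a unit vector $u_0\in\Pi$. For fixed $v\in E$ and $u\perp V$, invariance shows that $g(v+u)$ depends on only $\|u\|$.

Every circle around the origin of $\Pi$ has a point at which none of the functions $u\mapsto(f_j-f_l)(v+u)$ vanishes, apart from those that vanish on all of $\Pi$. Near that point, $g(v+\cdot)$ is constant on $\Pi$. So $g(v+u)$ is locally constant in $\|u\|>0$, and it equals $g(v+u_0)$ for every $u\ne0$. By continuity of the scores, this extends to $u=0$ when $g(v)$ is a single class.

The scores $f_j(Px+u_0)$ thus reproduce $g$ where required. Their normal vectors lie in $V$ and are not all equal, since two classes win. Lemma 2 applies to them. ∎

The exception is needed. In codimension one, the invariant rule that compares $\operatorname{dist}(x,E)$ with the diameter of the data has three pieces. It does not factor through $P$, as every prototype rule does.

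## 6 Discussion

For two classes, invariance alone yields prototypes with disjoint supports. With more classes, each additional class costs one more affine basis, and a shortage of bases can be made up by sharing examples at the rate given in equation 3.3. The criterion involves only the affine dependencies among the patterns, so one test covers all invariant linear classifiers.

As in the two-class theorem, the examples supporting a prototype need not carry its label, and the prototypes may lie close together. We have not given a polynomial-time method to compute them. We make no converse claim for collinear data, and the exact value of $h(k,r)$ for $k\ge3$ is left open.

## Appendix A: Proof of Proposition 2

We use the base packing theorem of Edmonds (1965): a matroid with ground set $G$ and rank function $\rho$ has $m$ disjoint bases if and only if $|G\setminus H|\ge m(\rho(G)-\rho(H))$ for all $H\subseteq G$. Let $G$ contain $q_i$ copies of example $i$, with $\rho(H)=1+\dim\operatorname{aff}H$. Taking $F=\operatorname{aff}H$ shows that (b) implies (a). Conversely, each affine basis has at least $r-\dim F$ members outside $F$, so (a) implies (b).

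We next linearize the problem by the construction of Sarkaria (1992; see also Bárány & Onn, 1997). Put the origin in $E$, identify $E=V=\mathbb R^r$, and write $\hat x=(x,1)$. Define
$$\mathcal U=(\mathbb R^{r+1})^k/\{(v,\dots,v):v\in\mathbb R^{r+1}\},\qquad\dim\mathcal U=(k-1)(r+1).$$
Let $u_{ij}$ be the image in $\mathcal U$ of the tuple with $\hat x_i$ in slot $j$ and zeros elsewhere. Let $z(w)$ be the image of $((w_1,0),\dots,(w_k,0))$. Then
$$\sum_ju_{ij}=0\quad\text{for every }i. \tag{A.1}$$
A set of pairs $(i,j)$ is *admissible* if each $i$ occurs in at most $q_i$ of them. We identify a set of pairs with the corresponding family of vectors.

The first lemma is an exchange form of the balanced conic covering lemma of Ivanov (2026, lemma 4.2). It is related to the colorful Carathéodory theorem (Bárány, 1982) and to balancing in tropical geometry (Sturmfels & Tevelev, 2008). The wall-crossing argument is not new. We include it because appendix B needs a case in which equation A.1 fails.

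**Lemma 1** (covering). *Let $u_{ij}$ be any vectors in a space of dimension $N\ge2$ that include an admissible basis. Suppose that for every admissible basis $B$, every $e\in B$, and every nonzero linear form $\ell$ vanishing on $B\setminus\{e\}$, there is a pair $e'$ such that $\ell(u_{e'})<0$ and $(B\setminus\{e\})\cup\{e'\}$ is admissible. Then every vector is a non-negative combination of an admissible basis.*

**Proof.** The union $C$ of the cones of the admissible bases is closed and has interior points. Suppose that its complement, which is open, is nonempty. Choose $a\in C$ outside all proper subspaces spanned by vectors $u_{ij}$. Choose $z\notin C$ outside all subspaces spanned by $a$ and at most $N-2$ of the $u_{ij}$.

Let $v$ be the last point of $C$ on the segment from $a$ to $z$, and let $B$ be an admissible basis whose cone contains $v$. Since $v$ is not interior to $C$, one of its coordinates in $B$ is zero. In particular, $v\ne a$, so $z\in\operatorname{span}(a,v)$. By the choice of $z$, exactly one coordinate is zero, say that of $e$.

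Take $\ell$ vanishing on $B\setminus\{e\}$ with $\ell(u_e)>0$. The hypothesis gives a second admissible basis $B'=(B\setminus\{e\})\cup\{e'\}$. Near $v$, the $N-1$ shared coordinates stay positive in both bases. A nearby point therefore lies in the cone of $B$ if $\ell\ge0$ there, and in the cone of $B'$ if $\ell\le0$. This makes $v$ interior to $C$, a contradiction. ∎

**Lemma 2** (construction of the prototypes). *Assume statement (a). If the normal vectors $w_j\in V$ are not all equal, then $\operatorname{argmax}_jf_j$ has a prototype representation within $q$ with at most $(k-1)(r+1)$ nonzero coefficients.*

**Proof.** Let $I_1,\dots,I_{k-1}$ be the affine bases. The set
$$B_0=\{(i,j):j<k,\ i\in I_j\}$$
is admissible. It is a basis of $\mathcal U$, because each element of $\mathcal U$ has a unique representative whose last slot is zero.

Given $B$, $e=(i,j)$, and $\ell$ as in lemma 1, we have $\ell(u_{ij})\ne0$. Equation A.1 gives an index $j'$ with $\ell(u_{ij'})<0$, and replacing $(i,j)$ by $(i,j')$ preserves admissibility. Lemma 1 thus yields $z(w)=\sum a_{ij}u_{ij}$, with $a_{ij}\ge0$ supported on an admissible basis. This means that for some $c\in\mathbb R^r$ and $s\in\mathbb R$,
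$$\sum_ia_{ij}x_i=w_j+c,\qquad\sum_ia_{ij}=s\qquad\text{for all }j. \tag{A.2}$$
If $s=0$, all $a_{ij}$ vanish and all $w_j$ equal $-c$. Hence $s>0$, and we set
$$\alpha_{ij}=\frac{a_{ij}}s,\qquad p_j=\frac{w_j+c}s,\qquad S_j=\|p_j\|^2+\frac{2b_j}s. \tag{A.3}$$
For every $x\in\mathcal X$,
$$\|x-p_j\|^2-S_j=\|x\|^2-\frac2sc^\top x-\frac2sf_j(x),$$
which proves equation 3.1. ∎

Proposition 1 and lemma 2 show that (a) implies (c). Two data sets with the same labels and distances differ by an isometry of $\mathcal X$, and by invariance the same coefficients serve for both. We may thus choose the coefficients once for each isometry class. If the classifier is invariant to scaling, we choose them once for each similarity class and multiply the shifts by the square of the scale factor.

For the converse, we must take into account that different scores can define the same decision function. Call the scores $f_j$ *rigid* if, for any affine scores $f'_j$ with the same decision function, there is a $\lambda>0$ such that $f'_j-f'_l=\lambda(f_j-f_l)$ for all $j,l$. Equation 3.1 has the scores $p_j^\top x+(S_j-\|p_j\|^2)/2$. So every prototype representation of rigid scores satisfies, for some $c$,
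$$p_j=\lambda w_j+c,\qquad\text{and hence}\qquad\sum_{i,j}\alpha_{ij}u_{ij}=\lambda z(w). \tag{A.4}$$

**Lemma 3** (rigidity). *Scores with affinely independent normal vectors are rigid. If $r\ge2$, there is, for every $k$, a nonempty open set of $w\in V^k$ that, with suitable offsets, give rigid scores and a nonconstant decision function.*

**Proof.** Suppose that $g(\eta)=\{j,l\}$ at some point $\eta$ and that $w_j\ne w_l$. Near $\eta$, only these two classes can win under either family of scores. The affine functions $f_j-f_l$ and $f'_j-f'_l$ then have the same sign near a common zero, so $f'_j-f'_l=\lambda_{jl}(f_j-f_l)$ with $\lambda_{jl}>0$. This settles $k=2$.

For $k\ge3$, suppose that each consecutive triple $\{j,j+1,j+2\}$ has affinely independent normal vectors and is the value of $g$ at some point. Each pair in the triple is then a value of $g$ at a nearby point. Adding the three identities around the triple and using affine independence shows that their factors agree. Consecutive triples share a pair, so the scores are rigid.

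If all the $w_j$ are affinely independent, the vector $(f_j-f_k)_{j<k}$ takes every value in $\mathbb R^{k-1}$, so this supposition holds.

For the second claim, take $w_j=(j,\sqrt3\,(j\bmod2))$ in a plane of $V$ and $b_j=-\|w_j\|^2/2$, so that the nearest $w_j$ wins. Each consecutive triple is an equilateral triangle. Its center is at distance $2/\sqrt3$ from its vertices and at least 2 from every other $w_l$. Such a triple tie is defined by two independent linear equations and some strict inequalities, so it survives small changes of $w$ in $V^k$. ∎

Now let $r\ge2$, and suppose that equation 3.2 fails for $F$. Reducing every slot modulo $\operatorname{span}\{\hat x:x\in F\}$ maps $\mathcal U$ onto a space of dimension $(k-1)(r-\dim F)$. This map sends $u_{ij}$ to zero whenever $x_i\in F$. An admissible set has too few other members to span the image, so no admissible set spans $\mathcal U$.

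Let $Y=z(V^k)$. The last coordinates of the slots identify $\mathcal U/Y$ with $\mathbb R^k/\mathbb R(1,\dots,1)$. An admissible set in which every $j$ occurs therefore spans $\mathcal U/Y$. Its span cannot contain $Y$, since it would then be all of $\mathcal U$. There are finitely many such sets, so we can choose $w$ in the open set of lemma 3 with $z(w)$ in none of their spans. By equation A.4, the resulting $g$ has no representation within $q$.

It remains to realize $g$ by an invariant classifier. A similarity $\tau$ that fixes every pattern fixes $E$ pointwise and is an isometry. Hence $P\tau=P$ and $g\circ\tau=g$. The rule $A(\tau\mathbf X,y)=g\circ\tau^{-1}$ is thus well defined on the similarity orbit of $\mathcal D$. On all other data sets, let $A$ be the nearest-class-mean classifier. This $A$ is invariant, so (c) fails. The same construction realizes any linear decision function with $g=g\circ P$.

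Finally, suppose that the pairwise distances are distinct. A similarity that permutes the patterns preserves their diameter, hence all distances, and hence each pair of examples. Since $n\ge3$, it fixes each example, and any accompanying permutation of the class names is trivial. We can then define $A$ in the same way on the orbit under similarities, reorderings, and permutations of the class names, which makes it fully invariant. ∎

## Appendix B: Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Put the origin in $\mathcal T$, so that we may take all $b_j=0$. Affinely independent vectors have a circumcenter. Subtracting it from every $w_j$ leaves $g$ unchanged and makes the norms $\|w_j\|$ equal. We now define $u_{ij}$ and $z(w)$ as before, but in the larger space
$$\mathcal U'=(\mathbb R^{r+1})^k/\{(v,\dots,v):v\in\mathcal T\times\mathbb R\}.$$
Its dimension is $N'=k(r+1)-(r-k+2)=(k-1)(r+2)$.

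A linear form $\ell$ on $\mathcal U'$ is a tuple of affine functions $\ell_j$ on $E$ whose sum $L$ vanishes on $\mathcal T$, with $\ell(u_{ij})=\ell_j(x_i)$. It descends to $\mathcal U$ exactly when $L=0$.

We use the following observation, which resembles the unused-point step in Roudneff's (2001) proof of Tverberg's theorem.

(∗) *If $J$ is admissible, $|J|<N'$, and $L\ne0$, then there is a pair $(i,j)$ such that $\ell(u_{ij})<0$ and $J\cup\{(i,j)\}$ is admissible.*

Indeed, $\{L<0\}$ is an open half-space whose boundary contains $\mathcal T$, so its total budget is at least $N'$. Some example $i$ in it has budget left over by $J$. Since $\sum_j\ell_j(x_i)<0$, one term of this sum is negative.

We first find an admissible basis of $\mathcal U'$. The set $B_0$ of lemma 2 is independent in $\mathcal U'$, because it is independent in the quotient $\mathcal U$. Suppose that $J\supseteq B_0$ is admissible and independent with $|J|<N'$, and take $\ell\ne0$ vanishing on $J$. Since $B_0$ spans $\mathcal U$, we have $L\ne0$, and (∗) extends $J$ to a larger admissible independent set. Repeating this gives a basis.

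Next, take $B$, $e=(i,j)$, and $\ell$ as in lemma 1. If $L\ne0$, apply (∗) to $B\setminus\{e\}$. If $L=0$, then $\ell_j(x_i)\ne0$ forces $\ell_{j'}(x_i)<0$ for some $j'$, and we take $e'=(i,j')$.

Lemma 1 therefore gives equation A.2, this time with $c\in\mathcal T$. As before, $s>0$. Both $w_j^\top c$ and $\|w_j\|$ are independent of $j$, and hence so is $\|p_j\|$. The shifts in equation A.3 are all equal and can be dropped.

For the two-class claim, put $f=f_1-f_2$. The affine bases on the two sides give vectors $\gamma^+$ and $\gamma^-$, supported where $f>0$ and where $f<0$, respectively, such that
$$\sum_i\gamma_i^\pm=0,\qquad\sum_i\gamma_i^\pm x_i=w_1-w_2.$$
The continuous function $\sum_i|\gamma_i|f(x_i)$ is positive at $\gamma^+$ and negative at $\gamma^-$. It thus vanishes at some convex combination $\gamma$ of the two. The normalized positive and negative parts of $\gamma$ define prototypes with disjoint supports. They satisfy $f(p_1)+f(p_2)=0$, and $p_1-p_2$ is a positive multiple of $w_1-w_2$. The separating hyperplane is their perpendicular bisector, as required. ∎

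**Proof of Proposition 5.** Proposition 4 gives the upper bound and $h(2,r)\le r+1$. For the lower bounds, put $t=r-k+1$ and $\mathcal X=E=\mathbb R^t\times\mathbb R^{k-1}$. Let $v_1,\dots,v_k$ be unit vectors forming a regular simplex centered at the origin of $\mathbb R^{k-1}$. Take $w_j=(0,v_j)$ and $b_j=0$, so that $\mathcal T=\mathbb R^t\times\{0\}$. By appendix A, every linear decision function used here is the output of some invariant classifier.

*First bound.* Let $m=(k-1)(t+1)$, and let $\xi_1,\dots,\xi_m$ list each vertex of a simplex in $\mathbb R^t$ exactly $k-1$ times. Take the patterns
$$(\xi_i,\epsilon v_1),\ (\xi_i,v_2),\ \dots,\ (\xi_i,v_k),\qquad i=1,\dots,m.$$
There are $km\ge(k-1)(r+1)$ of them. Move them into general position by less than $\epsilon$, and by so little that for each $i$ the origin remains interior to the simplex of the $k$ second components. The depth is then at least $m$.

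Suppose that representations with disjoint supports and no shifts exist along a sequence $\epsilon\to0$. Rigidity gives $p_j=\lambda w_j+c$ with equal norms $\|p_j\|$, so $c\in\mathcal T$. The prototypes thus have a common first component, and their second components sum to zero. Pass to a subsequence along which the coefficients converge. Both properties, and the disjointness of the supports, persist in the limit.

The form $(\xi,v)\mapsto v_1^\top v$ vanishes at the limit patterns $(\xi_i,0)$ and is negative at all the others. Its values at the prototypes sum to zero, so the limit prototypes use only the patterns $(\xi_i,0)$. Hence $k$ disjoint subfamilies of the $\xi_i$ have a common point in their convex hulls. This point has a positive barycentric coordinate at some vertex, and each subfamily must contain a copy of that vertex. There are only $k-1$ copies. This contradiction gives $h(k,r)>m$, and in particular $h(2,r)=r+1$.

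*Second bound.* For $k=2$, this follows from the first, so let $k\ge3$. Put $n=(k-1)(r+2)-1$ and $m=\lfloor(k-1)(r+1)/2\rfloor$, so that $n\ge2m+k-2$. Gale (1956) showed that there are $2m+k-2$ points on the unit sphere of $\mathbb R^{k-1}$ such that every open hemisphere contains at least $m$ of them. Use these as second components, and add arbitrary patterns to reach $n$. The depth is at least $m$.

Write $\phi=(f_j-f_k)_{j<k}$. The half-spaces in the definition of depth are $\{a^\top\phi>0\}$ with $\|a\|=1$. By compactness, the bound on the depth survives small changes of the patterns and of $\phi$. We may thus fix data in general position and let $\phi$ range over an open set in a space of dimension $(k-1)(r+1)$.

Now fix a partition of the examples into $k$ nonempty parts. By rigidity, the maps $\phi$ represented on this partition without shifts are polynomial functions of $(\alpha,\lambda)$. These have only $n-k+1=(k-1)(r+1)-1$ free parameters, so such $\phi$ form a null set. Finitely many null sets cannot cover an open set. Hence $h(k,r)>m$. ∎

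## Appendix C: Proof of Proposition 6

Let $\phi=(f_j-f_k)_{j<k}$ for the Fisher scores. Call $\mathbf X$ *regular* if $\Sigma$ is invertible and every $k$ of the vectors $\phi(x_i)$ are affinely independent. Then $r=d$, and the $w_j$ are affinely independent. Replacing $\mathbf X$ by $G\mathbf X$, with $G$ invertible, turns $w_j$ into $G^{-\top}w_j$ and leaves the values $\phi(x_i)$ unchanged. It therefore preserves regularity.

*Almost every $\mathbf X$ is regular.* Regularity is the nonvanishing of finitely many rational functions, so one example suffices. Choose the first $k-1$ rows of $\mathbf X$ generically. The resulting points of $\mathbb R^{k-1}$ are in general position, with affinely independent class means and invertible scatter. Choose the other $d-k+1$ rows linearly independent and orthogonal to both the first rows and the $k$ class indicator vectors. This is possible because $n-(2k-1)\ge d-k+1$. Then $\Sigma$ is block diagonal and invertible, and $\phi$ is an invertible affine function of the first $k-1$ coordinates. So this $\mathbf X$ is regular.

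*For regular $\mathbf X$, no proper subspace of $\mathcal U$ spanned by vectors $u_{ij}$ contains $z(Mw_1,\dots,Mw_k)$ for all symmetric matrices $M$.* Suppose that the span of a set $J$ does. Take a nonzero form vanishing on it, given by affine functions $\ell_j$ with $\sum_j\ell_j=0$ and gradients $a_j$. With $v_j=w_j-w_k$, we have
$$\sum_{j<k}a_j^\top Mv_j=0\quad\text{for all symmetric }M.$$
Fix $j<k$. Choose $e$ with $e^\top v_l=\delta_{jl}$ for $l<k$, and let $e'$ be orthogonal to all the $v_l$. The matrix $M=e'e^\top+ee'^\top$ gives $a_j^\top e'=0$. All the $a_j$, including $a_k=-\sum_{j<k}a_j$, thus lie in the span of the $v_l$. In other words, each $\ell_j$ is an affine function of $\phi$.

By regularity, a nonzero $\ell_j$ vanishes at no more than $k-1$ examples. At least two of these functions are nonzero, say $\ell_j$ and $\ell_l$. So $J$ has at most $2k-2$ pairs with second index $j$ or $l$. Subtracting slot $l$ from slot $j$ shows that $(M(w_j-w_l),0)$ always lies in the span of at most $2k-2$ fixed vectors $\hat x_i$. This span meets $\mathbb R^d\times\{0\}$ in dimension at most $2k-3<d$. But $M(w_j-w_l)$ ranges over all of $\mathbb R^d$, a contradiction.

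*Conclusion.* Let $\mathcal N$ be the set of regular $\mathbf X$ for which $z(w)$ lies in the span of fewer than $(k-1)(d+1)$ of the $u_{ij}$. It is a Borel set, being defined by rank conditions on rational functions. Fix a regular $\mathbf X$. If $G\mathbf X\in\mathcal N$, applying $G^{-1}$ in each slot shows that, for $M=(G^\top G)^{-1}$, the vector $z(Mw_1,\dots,Mw_k)$ lies in a proper subspace spanned by vectors $u_{ij}$ of $\mathbf X$.

By the previous step, this confines $M$ to finitely many proper subspaces of the symmetric matrices. The rational map $G\mapsto(G^\top G)^{-1}$ has an open image, so the corresponding $G$ form a null set. Fubini's theorem shows that $G^{-1}\mathcal N$ is null for almost every $G$. Hence $\mathcal N$ is null.

For regular $\mathbf X\notin\mathcal N$, lemma 3 and equation A.4 show that every representation has at least $(k-1)(d+1)$ nonzero coefficients. This proves that the budget condition is necessary. Almost every $\mathbf X$ is also in general position, so proposition 3 and lemma 2 show that it is sufficient. ∎
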